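\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\title{Short proofs of the pitchfork and Hopf bifurcations in a synchronized opinion--environment model with odd nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the opinion--environment model of Couthures, Bizyaeva, Varma, Franci and Mor\u{a}rescu in their setting: synchronized opinions and smooth, odd, monotone nonlinearities. Our aim is to obtain its two bifurcations at the origin without invoking any bifurcation theorem. The pitchfork follows by solving the equilibrium equation for the trust parameter. The Hopf bifurcation follows from one flux identity over a single turn of a trajectory. If the signal function has a nonzero nonlinear Taylor coefficient, the same identity gives the local uniqueness, direction and stability type of the limit cycle. The original stability statement lacks a sign condition. We supply this condition and show by an example that it cannot be dropped.
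\end{abstract}

\section{INTRODUCTION}

A population acts on its environment, and the state of the environment changes what the population thinks. This loop can produce sustained oscillations, as is known from evolutionary games \cite{weitz}. It has also been studied \cite{couthures24} with nonlinear opinion models related to those of \cite{bizyaeva}. Couthures, Bizyaeva, Varma, Franci and Mor\u{a}rescu \cite{source} introduced a continuous-time model in which a parameter $\beta$ measures the trust placed in the environmental signal. Their main results, for synchronized opinions, are a pitchfork theorem and a Hopf theorem. The first is derived by Lyapunov--Schmidt reduction \cite{golubitsky}. The second rests on the general Hopf theorem \cite{guckenheimer} and on the complex normal form \cite{kuznetsov}.

Other routes are available in the plane. The classical proof of the Hopf theorem applies the implicit function theorem to a return map in polar coordinates, and decides stability from the third derivative of that map \cite{marsden}. Once the bifurcation is known to occur, its criticality can be found from a formula for the first Lyapunov coefficient \cite{guckenheimer,chanlopez}, or from the divergence criterion, see Pilyugin and Waltman \cite{pilyugin}. Grau and Llibre \cite{grau} relate the divergence of an analytic system to its Lyapunov constants. These last two works are the closest to ours.

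In this paper, we prove both bifurcations directly. We use only Taylor's formula, smooth dependence of solutions on data, the scalar implicit function theorem and the divergence theorem. The polar set-up is borrowed from the classical proof, and integrating the divergence over a region bounded by a trajectory is an idea that goes back to Bendixson \cite{bendixson}. The simplification is to take the mean divergence over one turn as the bifurcation equation itself. In this model that mean is an affine function of an average of $s'$, where $s$ is the signal function. Hence the return map is never expanded, and no normal form or Lyapunov coefficient is needed.

The contributions, all under the assumptions of \cite{source}, are the following. Theorem~\ref{thm:pitchfork} proves \cite[Theorem~1]{source} in full, with an explicit branch. Theorem~\ref{thm:hopf} proves the existence part of \cite[Theorem~2]{source} in full. The remaining part of that theorem asserts a unique stable cycle below the critical value $\beta^*$ whenever a normal form coefficient satisfies $\re h_{21}\neq0$. \emph{As printed, this assertion is false.} We prove its corrected form: with $h_{21}$ normalized in the standard way, $\re h_{21}\neq0$ gives a locally unique cycle, and the sign of $\re h_{21}$ decides its side and its stability. Our proof also covers $\re h_{21}=0$, provided $s$ has some nonzero nonlinear Taylor coefficient.

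Section~\ref{sec:problem} recalls the model and Section~\ref{sec:prelim} its symmetries. Section~\ref{sec:analysis} contains the theorems and their proofs. Section~\ref{sec:examples} gives examples, including the counterexample, and Section~\ref{sec:conclusions} concludes.

\noindent{\bf Notation} We write $\X=[-1,1]$, and $\one$ for the all-ones vector. Smooth means $C^\infty$. The area of a planar region $\Omega$ is $|\Omega|$. Periodic orbits are nonconstant. A periodic orbit is hyperbolic if the derivative of its return map differs from $1$.

\section{Problem formulation}\label{sec:problem}

In the model of \cite{source}, $N\geq2$ agents communicate over a connected undirected graph with adjacency matrix $(a_{ij})$ and degrees $d_i=\sum_j a_{ij}$. The opinions $x_i\in\X$ and the deviation $e\in\R$ of the environment from a threshold $\bar e$ obey
\begin{equation}\label{eq:network}
\begin{aligned}
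\tau_x\dot x_i&=-x_i+\beta r(e)+\frac{1-\beta}{d_i}\sum_{j=1}^N a_{ij}s(x_j),\\
\tau_e\dot e&=-\gamma e+u(\boldsymbol{x})-\gamma\bar e .
\end{aligned}
\end{equation}
The signal $s:\X\to\X$ is non-decreasing, the response $r:\R\to\X$ is non-increasing, and the control $u$ is increasing. The time constants $\tau_x,\tau_e$ are positive, and $\tau=\tau_e/\tau_x$. The recovery rate $\gamma\in(0,1]$, called $\gamma^*$ in the theorems of \cite{source}, stays fixed while the trust $\beta\in[0,1]$ varies.

\section{Preliminary results}\label{sec:prelim}

\subsection{Invariance of the synchronized states}

If $\boldsymbol{x}=p\one$, the weighted sum in \eqref{eq:network} equals $(1-\beta)s(p)$ for every $i$. Equal opinions therefore remain equal. As in \cite{source}, all results below, including those on stability, concern the dynamics restricted to these states. We abbreviate $u(p\one)$ to $u(p)$ and set
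\[
w(p)=u(p)-\gamma\bar e .
\]

\subsection{Odd symmetry}

\begin{assumption}\label{ass:odd}
The functions $s$, $r$ and $w$ are smooth and odd.
\end{assumption}

This is the symmetry imposed in \cite[Assumption~2]{source}, where the oddness of $w$ appears as $u(\boldsymbol{x})=-u(-\boldsymbol{x})+2\gamma\bar e$. It makes all even-order derivatives of $s$, $r$ and $w$ vanish at $0$. We write $s_j$, $r_j$ and $u_j$ for the $j$-th derivatives of $s$, $r$ and $u$ at $0$, so that $s_1\geq0$, $r_1\leq0$ and $u_1\geq0$.

\section{Analysis of the synchronized dynamics}\label{sec:analysis}

Assumption~\ref{ass:odd} is in force throughout this section. The state $y=(p,e)$ satisfies
\begin{equation}\label{eq:planar}
\dot y=F(y,\beta)=
\begin{bmatrix}
\tau_x^{-1}\bigl(-p+\beta r(e)+(1-\beta)s(p)\bigr)\\
\tau_e^{-1}\bigl(-\gamma e+w(p)\bigr)
\end{bmatrix},
\end{equation}
and the origin is an equilibrium for every $\beta$.

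\subsection{Equilibria}

As in \cite{source}, we first eliminate $e$. Put $\varphi(p)=r(w(p)/\gamma)$. By \eqref{eq:planar}, $(p,e)$ is an equilibrium exactly when $e=w(p)/\gamma$ and $(1-\beta)s(p)+\beta\varphi(p)-p=0$.

The last equation is affine in $\beta$. To solve it, define
\[
K(p)=\frac{s(p)-\varphi(p)}{p},\qquad B(p)=\frac{s(p)/p-1}{K(p)}.
\]
A smooth odd function divided by $p$ extends to a smooth even function. So $K$ is smooth and even, with $K(0)=s_1-r_1u_1/\gamma$. Wherever $K\neq0$, the function $B$ is smooth and even too, and
\begin{equation}\label{eq:factor}
(1-\beta)s(p)+\beta\varphi(p)-p=pK(p)\bigl(B(p)-\beta\bigr).
\end{equation}

\subsection{Singular points}

Fix $\beta^*\in[0,1]$. The Jacobian at the origin is
\[
J=D_yF(0,\beta^*)=
\begin{bmatrix}
\bigl((1-\beta^*)s_1-1\bigr)/\tau_x&\beta^*r_1/\tau_x\\
u_1/\tau_e&-\gamma/\tau_e
\end{bmatrix}.
\]
The pitchfork condition is
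\begin{equation}\label{eq:P}
\gamma=-\frac{\beta^*r_1u_1}{(1-\beta^*)s_1-1},
\end{equation}
and the Hopf condition is
\begin{equation}\label{eq:H}
\gamma=\tau\bigl((1-\beta^*)s_1-1\bigr),\qquad \det J>0 .
\end{equation}
These are conditions (6) and (7) of \cite{source}. There, $\det J>0$ is expressed by placing $\beta^*$ between the roots $\beta_\pm$ of the quadratic $\tau((1-\beta)s_1-1)^2+\beta r_1u_1$. Given the equality in \eqref{eq:H}, this quadratic takes the value $-\tau_x\tau_e\det J$ at $\beta^*$.

\begin{proposition}\label{prop:linear}
Under \eqref{eq:P}, $Jv=0$ for $v=[\,1\;\;u_1/\gamma\,]^\top$. Under \eqref{eq:H}, the eigenvalues of $J$ are $\pm i\omega_0$, where $\omega_0=\sqrt{\det J}$. In both cases $0<\beta^*<1$, $s_1>1$ and $r_1<0<u_1$.
\end{proposition}

\begin{proof}
The first entry of $Jv$ vanishes by \eqref{eq:P}, and the second always does. The equality in \eqref{eq:H} says that $\Tr J=0$. Since $\gamma>0$ and $\beta^*r_1u_1\leq0$, either condition forces $\beta^*r_1u_1<0$ and $(1-\beta^*)s_1>1$. The inequalities follow.
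\end{proof}

\subsection{Bifurcation analysis}

The pitchfork can be read off from \eqref{eq:factor}.

\begin{theorem}\label{thm:pitchfork}
Let Assumption~\ref{ass:odd} and \eqref{eq:P} hold. Then $J$ has the eigenvalue $0$ with eigenvector $v$. If
\[
c=(1-\beta^*)s_3+\beta^*r_3\frac{u_1^3}{\gamma^3}+\beta^*r_1\frac{u_3}{\gamma}\neq0,
\]
then \eqref{eq:planar} has a pitchfork bifurcation at $(0,\beta^*)$. Near this point, the nonzero equilibria form one symmetric pair when $c(\beta-\beta^*)>0$, and there are none otherwise. The two branches leave the origin tangentially to $\pm v$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:linear} gives $Jv=0$ and $K(0)>0$. By \eqref{eq:factor}, the nonzero equilibria near the origin are exactly
\[
y=\bigl(p,w(p)/\gamma\bigr)=pv+O(p^3),\quad \beta=B(p),\quad p\neq0 .
\]
At $\beta=\beta^*$, the left side of \eqref{eq:factor} is odd in $p$. Its first derivative at $0$ vanishes by \eqref{eq:P}, and its third derivative there is $c$ by the chain rule. Dividing by $pK(p)$ gives
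\begin{equation}\label{eq:B}
B(p)=\beta^*+\frac{c}{6K(0)}\,p^2+O(p^4).
\end{equation}
Thus the smooth even function $B$ is strictly monotone for small $p\geq0$, increasing if $c>0$ and decreasing if $c<0$. The count of equilibria follows.
\end{proof}

For periodic orbits we again solve for $\beta$ in terms of the amplitude. A flux identity takes the place of \eqref{eq:factor}.

\begin{theorem}\label{thm:hopf}
Let Assumption~\ref{ass:odd} and \eqref{eq:H} hold. Then \eqref{eq:planar} has a Hopf bifurcation at $(0,\beta^*)$. More precisely, there are a disk $V=\{|y|<\delta\}$ and a smooth function $b$ on $(-\delta,\delta)$, with $b(0)=\beta^*$, such that:
\begin{enumerate}
\item For $0<\rho<\delta$ and $\beta=b(\rho)$, the orbit $\Gamma_\rho$ through $(\rho,0)$ is periodic. As $\rho\to0$, it shrinks to the origin and its period tends to $2\pi/\omega_0$. For $\beta$ near $\beta^*$, every periodic orbit in $V$ belongs to this family.
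\item Suppose that $s_3,s_5,\dots$ are not all zero, and let $s_{2k+1}$ be the first nonzero one. Then, for $\beta$ near $\beta^*$, the disk $V$ contains exactly one periodic orbit if $s_{2k+1}(\beta-\beta^*)>0$, and none otherwise. This orbit is a hyperbolic limit cycle. It is stable if $s_{2k+1}<0$ and unstable if $s_{2k+1}>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{One turn.} Write $y=Rn$ with $n=(\cos\theta,\sin\theta)^\top$. Since $F(0,\beta)=0$, the function $G=F(Rn,\beta)/R$ extends smoothly across $R=0$, and
\[
\dot R=R\,n^\top G,\qquad \dot\theta=\det(n,G).
\]
At $(R,\beta)=(0,\beta^*)$ we have $\dot\theta=\det(n,Jn)$. This never vanishes, as $J$ has no real eigenvector, and it equals $u_1/\tau_e>0$ at $\theta=0$. Hence $\dot\theta>0$ for all small $|R|$ and $|\beta-\beta^*|$. There, orbits solve $dR/d\theta=RH(R,\theta,\beta)$ with $H$ smooth.

As $R\equiv0$ is a solution, the solution with $R(0)=\rho$ exists on $[0,2\pi]$ for $(\rho,\beta)$ near $(0,\beta^*)$. It has the form $R=\rho M(\theta,\rho,\beta)$, where $M=\exp\int_0^\theta H$ is smooth and positive. The return map $P(\rho,\beta)=R(2\pi)$ is increasing in $\rho$, because solutions do not cross. Its periodic points are therefore fixed. So the small periodic orbits correspond one-to-one to the small solutions $\rho>0$ of $P=\rho$.

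\emph{The flux identity.} For $\rho>0$, let
\[
\Omega=\{tn(\theta):0\leq\theta\leq2\pi,\ 0\leq t\leq R(\theta)\}
\]
be the region swept out in one turn. Its boundary consists of an arc of the orbit and the segment of the $p$-axis between $\rho$ and $P$. The field $F$ has no flux through the arc. Its vertical component on the segment is $w(p)/\tau_e$, and the outward normal points up if $P>\rho$ and down if $P<\rho$. Moreover, by \eqref{eq:H},
\[
\tau_x\operatorname{div}F=(1-\beta)s'(p)-(1-\beta^*)s_1 .
\]
Let $\sigma(\rho,\beta)$ be the mean of $s'(p)$ over $\Omega$. The divergence theorem gives
\begin{equation}\label{eq:flux}
\begin{gathered}
\int_\rho^{P(\rho,\beta)}w(p)\,dp=\tau\,|\Omega|\,\Psi(\rho,\beta),\\
\Psi(\rho,\beta):=(1-\beta)\sigma(\rho,\beta)-(1-\beta^*)s_1 .
\end{gathered}
\end{equation}
Since $w(p)>0$ for small $p>0$, we have $P=\rho$ if and only if $\Psi=0$.

\emph{Existence.} Rescaling $\Omega$ by $1/\rho$ gives $\sigma=\langle s'(\rho\xi)\rangle$, where
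\[
\langle f(\xi)\rangle=
\frac{\int_0^{2\pi}\!\int_0^{M}f(t\cos\theta)\,t\,dt\,d\theta}
{\int_0^{2\pi}\!\int_0^{M}t\,dt\,d\theta}.
\]
This formula extends $\sigma$ smoothly across $\rho=0$, with $\sigma(0,\beta)=s_1$. Therefore
\[
\Psi(0,\beta)=s_1(\beta^*-\beta).
\]
As $s_1>0$, the implicit function theorem shows that the zeros of $\Psi$ near $(0,\beta^*)$ form a smooth graph $\beta=b(\rho)$. The corresponding orbits have radius $\rho M\to0$. Their periods tend to $\int_0^{2\pi}d\theta/\det(n,Jn)$, which is the period $2\pi/\omega_0$ of $\dot y=Jy$. This proves 1).

\emph{Uniqueness and stability.} By Taylor's formula, $s'(p)=s_1+p^{2k}\eta(p)$ with $\eta$ smooth and $\eta(0)=s_{2k+1}/(2k)!$. Hence
\begin{equation}\label{eq:sigma}
\sigma=s_1+\rho^{2k}m(\rho,\beta),\qquad m=\langle\xi^{2k}\eta(\rho\xi)\rangle .
\end{equation}
Here $m$ is smooth, and $m(0,\beta^*)=\eta(0)\langle\xi^{2k}\rangle$ has the sign of $s_{2k+1}$. So does
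\[
\partial_\rho\Psi=(1-\beta)\rho^{2k-1}\bigl(2km+\rho\,\partial_\rho m\bigr)
\]
for $(\rho,\beta)$ near $(0,\beta^*)$ with $\rho>0$. Now differentiate $\Psi(\rho,b(\rho))=0$, and differentiate \eqref{eq:flux} in $\rho$ at a point where $P=\rho$ and $\Psi=0$. We obtain
\[
b'(\rho)=\frac{\partial_\rho\Psi}{-\partial_\beta\Psi},\qquad
\partial_\rho P-1=\frac{\tau|\Omega|}{w(\rho)}\,\partial_\rho\Psi .
\]
Since $\partial_\beta\Psi<0$, both have the sign of $s_{2k+1}$ on $(0,\delta)$ if $\delta$ is small. By the first, $b$ takes each nearby value with $s_{2k+1}(\beta-\beta^*)>0$ exactly once on $(0,\delta)$, and takes no value with $s_{2k+1}(\beta-\beta^*)\leq0$. The corresponding $\rho$ tends to $0$ as $\beta\to\beta^*$, so $\Gamma_\rho\subset V$. By the second, the positive multiplier $\partial_\rho P$ is below $1$ if $s_{2k+1}<0$ and above $1$ if $s_{2k+1}>0$. This proves 2).
\end{proof}

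In terms of the model, a small orbit closes exactly when the mean social gain $(1-\beta)\sigma$ inside it equals the critical gain $(1-\beta^*)s_1$. For a saturating signal, larger oscillations have a smaller mean gain, and this stabilizes the cycle.

\begin{remark}\label{rem:amplitude}
The equation $\Psi=0$ can be written as
\[
s_1\bigl(b(\rho)-\beta^*\bigr)=\bigl(1-b(\rho)\bigr)(\sigma-s_1).
\]
In case 2), \eqref{eq:sigma} then shows that the amplitude is of order $|\beta-\beta^*|^{1/(2k)}$. If instead $s$ is linear near $0$, then $b\equiv\beta^*$ and the origin is a center at $\beta^*$, whatever the nonlinear terms of $r$ and $u$. These two cases exhaust all analytic signals.
\end{remark}

The proofs are complete at this point. It remains to translate Theorem~\ref{thm:hopf} into the language of \cite{source}. Let $q$ and $\ell$ be right and left eigenvectors of $J$ for $i\omega_0$, with the standard normalization $\ell q=1$. The cubic coefficient of the complex form of \eqref{eq:planar} is $h_{21}=\ell\,D_y^3F(0,\beta^*)(q,q,\bar q)$.

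\begin{corollary}\label{cor:h21}
Let Assumption~\ref{ass:odd} and \eqref{eq:H} hold, and suppose $\re h_{21}\neq0$. Then the bifurcating limit cycle is locally unique. If $\re h_{21}<0$, it exists for $\beta<\beta^*$ and is stable. If $\re h_{21}>0$, it exists for $\beta>\beta^*$ and is unstable.
\end{corollary}

\begin{proof}
We have $D_y^3F(0,\beta^*)(q,q,\bar q)=Zq$ with the real matrix
\[
Z=\begin{bmatrix}
(1-\beta^*)s_3|q_1|^2/\tau_x&\beta^*r_3|q_2|^2/\tau_x\\
u_3|q_1|^2/\tau_e&0
\end{bmatrix}.
\]
Also $q\ell=\frac12(I-iJ/\omega_0)$, since both sides fix $q$ and annihilate $\bar q$. Thus
\[
\re h_{21}=\re\Tr(Zq\ell)=\tfrac12\Tr Z=\frac{(1-\beta^*)|q_1|^2}{2\tau_x}\,s_3 .
\]
As $J$ has no real eigenvector, $q_1\neq0$. So $\re h_{21}$ has the sign of $s_3$, and Theorem~\ref{thm:hopf} applies with $k=1$.
\end{proof}

\begin{remark}
The absence of $r_3$ and $u_3$ from $\re h_{21}$ is an instance of a known planar fact, see \cite[Proposition~5.2]{chanlopez}. The explicit expression \cite[Eq.~(11)]{source} is computed without the normalization $\ell q=1$, and its real part does involve $r_3$ and $u_3$. We denote that expression by $\tilde h_{21}$. The next section shows that the printed stability claim fails with either coefficient.
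\end{remark}

\section{NUMERICAL EXAMPLES}\label{sec:examples}

The values below come from the formulas above, without simulation. Take $\tau_x=\tau_e=1$, $\gamma=1/5$, $\bar e=10$, $u(p)=2+p$, and
\[
s(p)=\tanh(3p+\kappa p^3),\quad r(e)=-\tanh(3e),\quad\kappa\geq0 .
\]
Then $w(p)=p$, and Assumption~\ref{ass:odd} holds. The further modeling requirements of \cite{source}, namely $u>0$ and $\min u\leq\gamma\bar e\leq\max u$, hold as well. We have $s_1=3$, $s_3=6(\kappa-9)$, $r_1=-3$, $r_3=54$, $u_1=1$ and $u_3=0$. The case $\kappa=0$ is the example of \cite[Section~V]{source}, with the control centered so that $w$ is odd.

For $\kappa=0$, the nonzero equilibria lie on the curve
\[
\beta=B(p)=\frac{\tanh(3p)-p}{\tanh(3p)+\tanh(15p)} .
\]
The pitchfork is at $\beta^*=1/9$, where $c=702$ and $K(0)=18$, so \eqref{eq:B} reads $B(p)=\frac19+\frac{13}{2}p^2+O(p^4)$. The maximum of $B$ is about $0.243$. This fold matches the drop from five equilibria to one that \cite{source} reports between $\beta=0.24$ and $\beta=0.25$.

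Condition \eqref{eq:H} holds for every $\kappa$, with $\beta^*=3/5$ and $\omega_0^2=44/25$. Theorem~\ref{thm:hopf} gives three cases.
\begin{itemize}
\item For $\kappa<9$, a stable cycle bifurcates into $\beta<3/5$.
\item For $\kappa=9$, we have $\re h_{21}=0$ and $s(p)=3p-\frac{243}{5}p^5+O(p^7)$. A stable cycle still bifurcates into $\beta<3/5$, with amplitude of order $(3/5-\beta)^{1/4}$.
\item For $\kappa>9$, an unstable cycle bifurcates into $\beta>3/5$. There is no small cycle for $\beta$ slightly below $3/5$.
\end{itemize}

The last case is the counterexample. In this family, \cite[Eq.~(11)]{source} gives
\begin{align*}
\re\tilde h_{21}&=(1-\beta^*)(\beta^*r_1)^3s_3+\beta^*r_3\gamma(\omega_0^2+\gamma^2)\\
&=2.3328\,(5-s_3).
\end{align*}
This is positive for $\kappa=9.5$ and negative for $\kappa=10$, while $\re h_{21}>0$ for both. In neither case is there a small stable cycle for $\beta$ just below $\beta^*$. So the nonvanishing condition of \cite[Theorem~2]{source} is insufficient, and neither sign of $\re\tilde h_{21}$ would repair it.

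\section{CONCLUSIONS}\label{sec:conclusions}

For synchronized opinions and smooth, odd, monotone nonlinearities, each bifurcation at the origin comes from one identity. The factorization \eqref{eq:factor} gives the pitchfork, and the flux identity \eqref{eq:flux} gives the Hopf branch. When the signal has a nonzero nonlinear Taylor coefficient, the small cycle is unique, and the first such coefficient decides its direction and stability.

\end{document}
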